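# Allocation with costly inspection under ambiguity: statistical tests in place of cut-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal has one good for $n\ge2$ agents. She cannot use money, but she can inspect a report at a cost that is the same for all agents. The agents' non-negative, discrete values are independent draws from one distribution, known only to lie in a set $\mathcal P$. We show that her design problem reduces, up to one agent, to the choice of a statistical test. In a *test mechanism*, a randomly favoured agent gets the good uninspected, unless a test on the other reports sends it to the highest bidder with inspection. Truthful reporting is then a dominant strategy.

For any $\mathcal P$, every direct mechanism that is Bayesian incentive compatible under each prior in $\mathcal P$ is matched, under all these priors at once, by a test mechanism with one more agent. With $k$ priors and no extra agent, it is matched up to the factor $(n-1)/(n+3+6\ln k)$. The order $(\ln k)/n$ of this loss is tight for large $k$ and $n\ge 2+k\ln(2k)$. We also give a test mechanism that uses no prior and earns, at every profile, at least $1/(1+\phi^3e^{-\phi}/2)=0.7042\ldots$ times the payoff of the best symmetric cut-off mechanism in hindsight, where $\phi$ is the golden ratio. No larger constant is attainable for all $n$ in dominant strategies.

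**Keywords:** optimal allocation; costly inspection; ambiguity; dominant strategies; prior-free mechanisms

## 1. Introduction

This paper asks what replaces the cut-off rule of allocation with costly inspection when the distribution of types is unknown. Consider a foundation with a single grant. Every applicant wants it, and each knows what his project is worth. The foundation can pay for an audit of the winning claim. If projects tend to be alike, it should save the fee and hold a lottery. If they tend to differ widely, it should audit the best claim. For a known distribution, Ben-Porath *et al.* [4] showed that one cut-off settles this trade-off; see also Vohra [17]. A foundation entering a new field does not know which situation it faces, although the applications themselves carry evidence about it.

Bayrak *et al.* [2] introduced ambiguity into this problem. Their principal maximizes her worst-case payoff over a finite set of priors, subject to Bayesian incentive compatibility under each of them. They solved the case in which one prior is stochastically dominated by the others. For two priors they gave an approximation whose ratio depends on the priors, and they showed by example that the exact optimum can be non-monotone. They left open a constant ratio, an arbitrary number of priors, ambiguity averse agents, and the smooth model of [12].

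We approach these questions through one class of dominant-strategy mechanisms, in which the cut-off is replaced by a test on the reports of the non-favoured agents. As in [2], agents are symmetric and report only their types. There are three main results.

1. For an arbitrary set of priors, one more agent lets a test mechanism match any mechanism that is incentive compatible for that set (Theorem 1). The comparison holds prior by prior, so it covers max–min and smooth ambiguity preferences alike.
2. With $k$ priors and the same agents, test mechanisms lose a fraction at most $(4+6\ln k)/n$ (Theorem 2). This bound does not depend on the priors, the types or the cost. It vanishes as long as $k$ grows subexponentially in $n$.
3. Without any prior, we find the best guarantee valid for all $n$ against the best cut-off in hindsight, and an explicit mechanism attaining it (Theorem 3). That mechanism earns over 70% of the max–min optimum for every set of priors.

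The closest later work is that of Bayrak *et al.* [3] and Chen *et al.* [7], who find exact robust optima for ambiguity sets described by supports and means. For a single prior, Erlanson and Kleiner [8] prove that Bayesian and ex post implementation are equivalent. Hu and Li [11] show that this can fail for goods of different qualities. Example 1 below shows that it also fails for one good and two priors.

Several ideas are borrowed. Learning the distribution from other agents' reports goes back at least to Segal [16], and separating those who supply information from those who may receive the good is the principle of the jury mechanisms in [15]. Theorem 1 has the form of the Bulow–Klemperer theorem [5]. Theorem 2 uses the statistical theory of additional observations [1,13,14]. The benchmark of Theorem 3 follows the template of Hartline and Roughgarden [10]. Its counterpart for digital-goods auctions was bounded in [9] and settled in [6].

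## 2. Model

There are $n\ge2$ agents, each of whom maximizes his probability of receiving the good. The type $t_i$ of agent $i$ is the principal's value from giving him the good. It lies in a set $T\subset[0,\infty)$, which is finite except in Section 4. The principal values the good at $0$. Inspection costs $K>0$, and an agent found lying forfeits the good.

A mechanism $\mathcal M$ gives the good to agent $i$ with probability $a_i(t)$, and gives it to him without inspection with probability $s_i(t)$. We require $0\le s_i\le a_i$ and $\sum_i a_i\le1$. The *inspection probability* and the payoff under truthful reports are
$$\iota(t)=\sum_i\big(a_i(t)-s_i(t)\big),\qquad w(t)=\sum_i t_ia_i(t)-K\iota(t).$$

Under a prior $f$, types are independent with law $f$ and mean $\mu_f$. Put $W_f(\mathcal M)=\mathrm E_f\,w(t)$, $A_{i,f}(y)=\mathrm E_f\,a_i(y,t_{-i})$ and $S_{i,f}(y)=\mathrm E_f\,s_i(y,t_{-i})$. Following [2], we call $\mathcal M$ *incentive compatible for $\mathcal P$* if
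$$A_{i,f}(y)\ge S_{i,f}(z)\qquad\forall i,\ \forall y,z\in T,\ \forall f\in\mathcal P.$$
It is a *dominant-strategy mechanism* if $a_i(y,t_{-i})\ge s_i(z,t_{-i})$ for all $i,y,z,t_{-i}$. Such a mechanism is truthful whatever the agents' beliefs or attitudes to ambiguity.

We write $M(v)$ for the largest entry of a vector $v$, and define
$$H_f(x)=\mathrm E_f(x-t_1)^+,\qquad q_f(x)=(x-\mu_f)^+-K.$$
Jensen's inequality gives
$$q_f(x)\le H_f(x)-K. \tag{1}$$

### 2.1 Test mechanisms

A *test* is a symmetric function $\chi:T^{n-1}\to[0,1]$. Its mechanism draws a favoured agent $i$ uniformly. With probability $1-\chi(t_{-i})$ he receives the good without inspection. Otherwise a highest bidder among all $n$ agents receives it with inspection. Since $s_i=(1-\chi(t_{-i}))/n$ does not depend on $t_i$, this is a dominant-strategy mechanism. Its payoff satisfies
$$n\,w_\chi(t)=\sum_i t_i+\sum_i\chi(t_{-i})\big(M(t)-K-t_i\big). \tag{2}$$
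Because $M(t)-t_i=(M(t_{-i})-t_i)^+$, taking expectations gives
$$W_f(\chi)=\mu_f+\mathrm E_f\big[\chi(u)\,\big(H_f(M(u))-K\big)\big], \tag{3}$$
where $u$ consists of $n-1$ independent types. Averaging a non-symmetric $\chi$ over permutations leaves (3) unchanged, and we do so without further mention.

The cut-off mechanisms of [2] are the tests $\chi_\tau(u)=\mathbf 1\{M(u)\ge\tau\}$. For a single prior one of them is optimal [2,4], and we recall the reason. Choose $\tau$ with $H_f(\tau)=K$, so that $\tau\ge K$, and let $m_i=\min_yA_{i,f}(y)$. Incentive compatibility gives
$$K\,\mathrm E S_{i,f}(t_i)\le Km_i\le \mathrm E\big[A_{i,f}(t_i)(\tau-t_i)^+\big].$$
Hence
$$W_f(\mathcal M)\le\sum_i\mathrm E\big[a_i(t)(\max\{t_i,\tau\}-K)\big]\le\mathrm E\max\{M(t),\tau\}-K.$$
The test $\chi_\tau$ attains this bound, since $\mu_f=\mathrm E\max\{t_i,\tau\}-K$.

### 2.2 A bound on incentive compatible mechanisms

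Under ambiguity we need a bound that links a mechanism's payoffs under different priors. The link is its inspection probability.

**PROPOSITION 1** *If $\mathcal M$ is incentive compatible for $\{f\}$, then*
$$W_f(\mathcal M)\le\mu_f+\mathrm E_f\big[\iota(t)\,q_f(M(t))\big]. \tag{4}$$

*Proof* Drop the subscript $f$ and let $m_i=\min_yA_i(y)$. Then $0\le m_i-S_i(y)\le A_i(y)-S_i(y)$ for all $y$. Since $t_i-\mu$ has mean zero,
$$\mathrm E[S_i(t_i)(t_i-\mu)]=\mathrm E[(m_i-S_i(t_i))(\mu-t_i)]\le\mathrm E[(a_i-s_i)(\mu-t_i)^+].$$
Adding $\mathrm E[(a_i-s_i)(t_i-\mu)]$ to both ends yields
$$\mathrm E[a_i(t_i-\mu)]\le\mathrm E[(a_i-s_i)(t_i-\mu)^+]\le\mathrm E[(a_i-s_i)(M(t)-\mu)^+].$$
Sum over $i$, use $\mu\sum_ia_i\le\mu$, and subtract $K\,\mathrm E\iota$. ■

## 3. Mechanisms under ambiguity

**THEOREM 1** *Let $\mathcal P$ be any set of priors, and let $\mathcal M$ be an $n$-agent mechanism that is incentive compatible for $\mathcal P$. The $(n+1)$-agent test mechanism whose test is the inspection probability of $\mathcal M$ earns at least $W_f(\mathcal M)$ under every $f\in\mathcal P$.*

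*Proof* By (3) for $n+1$ agents, it earns $\mu_f+\mathrm E_f[\iota(t)(H_f(M(t))-K)]$, where $t\in T^n$. Apply (1) and (4). ■

Without the extra agent the conclusion fails, even if all dominant-strategy mechanisms are allowed.

*Example 1* Let $n=3$, $K=1$ and $T=\{0,2\}$. Two priors give the high type probabilities $1/3$ and $2/3$. An agent facing $0,1,2$ high reports gets the good uninspected with probability $\frac7{21},0,\frac{11}{21}$ if he reports low, and $\frac3{21},\frac5{21},\frac7{21}$ if he reports high. A lone high bidder gets the remaining probability $6/7$ with inspection.

Under either prior, $S_{i,f}$ is the same for both reports ($39/189$ and $51/189$, respectively), so the mechanism is incentive compatible. With $N=1,2,3$ high types it earns $8/7$, $20/21$ and $2$. Summed over the two priors, these events have weights $2/3$, $2/3$ and $1/3$. The two expected payoffs therefore sum to $130/63>2$.

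Now take any dominant-strategy mechanism and symmetrize it. Let $\sigma_j$ be the smallest allocation probability of an agent who faces $j$ high reports. Then $\sigma_0,\sigma_2\le1/3$. The payoff is at most $0$ if $N=0$, and at most $1+N\sigma_{N-1}-(3-N)\sigma_N$ otherwise, with the last term absent for $N=3$. The two expected payoffs sum to at most $(5+2\sigma_0+\sigma_2)/3\le2$.

### 3.1 Structure of the best test

Let $V_n$ be the max–min payoff over mechanisms that are incentive compatible for $\mathcal P$. Let $V_n^{\rm test}$ be the max–min payoff over tests. Theorem 1 gives
$$V_n^{\rm test}\le V_n\le V_{n+1}^{\rm test}.$$
The outer problems have no incentive constraints. For finite $\mathcal P$ and a probability vector $\lambda$ on $\mathcal P$, define
$$D_\lambda(u)=\sum_{f\in\mathcal P}\lambda_f\,\pi_f(u)\big(H_f(M(u))-K\big),\qquad \pi_f(u)=\prod_l f(u_l).$$

**PROPOSITION 2** *For finite $\mathcal P$,*
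$$V_n^{\rm test}=\min_\lambda\Big\{\sum_f\lambda_f\mu_f+\sum_{u\in T^{n-1}}D_\lambda(u)^+\Big\}.$$
*If $\lambda$ is a minimizer, every optimal test equals $1$ where $D_\lambda>0$ and $0$ where $D_\lambda<0$.*

*Proof* By (3), $\sum_f\lambda_fW_f(\chi)=\sum_f\lambda_f\mu_f+\sum_u\chi(u)D_\lambda(u)$. This is affine in each of $\lambda$ and $\chi$, so the minimax theorem gives the formula. An optimal test and a minimizer form a saddle point, so the test maximizes $\sum_u\chi(u)D_\lambda(u)$. ■

The function $Q$ that determines the cut-off in [2] equals $(H_f-K)/F$, where $F$ is the distribution function of $f$. The best test therefore updates a least favourable weighting of the priors on the other agents' reports. It inspects when the posterior mean of $FQ$ at the highest of those reports is positive.

### 3.2 Doing without the extra agent

**THEOREM 2** *Let $|\mathcal P|=k$, and let $\mathcal M$ be an $n$-agent mechanism that is incentive compatible for $\mathcal P$. There is an $n$-agent test mechanism $\chi$ with*
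$$W_f(\chi)\ge\frac{n-1}{n+3+6\ln k}\,W_f(\mathcal M)\qquad\forall f\in\mathcal P.$$

*Proof* The function $\iota$ needs $n$ reports, and a test sees only $n-1$. We will simulate the missing report. The claim below is a version of the learn-and-shuffle procedure of [1], with the estimator of [18]. Put $\delta=(3\ln k+3/2)/n$.

**CLAIM 1** *Fix at most $k$ distributions on a finite set. There is a randomized rule that inserts one element of the union of their supports into a sequence of length $n-2$, with the following property. If the input consists of independent draws from any member $g$, the output is within total variation distance $\delta$ of $n-1$ independent draws from $g$.*

*Proof* Let $\ell=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$. Split the input into a first part of length $\ell-1$ and a second of length $b-1$. Choose $r$ uniformly in $\{0,\dots,\ell-1\}$. Let $\hat g$ be the Bayesian predictive distribution after the first $r$ draws, starting from equal weights on the family. Insert a draw from $\hat g$ at a uniformly random position of the second part.

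The equal mixture of the $\ell$-fold product laws is at least $g^{\otimes\ell}/k$. The chain rule for relative entropy therefore gives $\mathrm E\,\mathrm{KL}(g\|\hat g)\le(\ln k)/\ell$.

Condition on $r$ and the first part, and let $L=\hat g/g$ on the support of $g$. The distance between the enlarged second part and $g^{\otimes b}$ is
$$\mathrm E\Big(1-\frac1b\sum_{j=1}^bL(X_j)\Big)^+,$$
where the $X_j$ are independent with law $g$. Put $Y=2(1-\sqrt L)$ and $d=\mathrm E_gY$. We have $1-L\le Y\le-\ln L$, so $d\le\mathrm{KL}(g\|\hat g)$. Also $\mathrm E_gY^2\le4d$, because $\mathrm E_gL\le1$. With $\bar Y$ the average of the $Y(X_j)$, the distance is at most
$$\mathrm E\bar Y^+\le d+\tfrac12\mathrm E|\bar Y-d|\le d+\sqrt{d/b}\le\frac{3d}2+\frac1{2b}.$$
Average over $r$ and the first part, and use $\ell\ge n/2$ and $b\ge n/3$. ■

Symmetrize $\iota$, and set it to zero wherever $M(t)\le K$. Since $q_f(M(t))\le0$ there, (4) remains valid. Call its right-hand side $U_f$. We will use the bounds
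$$-\mu_f\le q_f(x)\le x-K\qquad\text{for }x>K. \tag{5}$$

A rare high type may carry most of the payoff, so we simulate conditionally on the highest report. Attach an independent uniform label in $[0,1]$ to each type, and order the pairs lexicographically. Let $G_f(z)$ be the probability that a pair lies below $z$. Given that the top pair is $z$, the other types are independent with the law $f^z$ of a type whose pair lies below $z$. If $\nu_r$ denotes the law of the top of $r$ pairs, then $d\nu_r=rG_f^{r-1}d\nu_1$. Hence
$$\nu_{n-1}\ge\frac{n-1}n\,\nu_n. \tag{6}$$

Define a test $\hat\chi$ as follows. Given $u\in T^{n-1}$, draw labels and let $z$ be the top pair, with type $x$. Apply Claim 1 to the other $n-2$ entries, using the family $\{f^z:f\in\mathcal P,\ G_f(z)>0\}$. Evaluate $\iota$ at the profile formed by $x$ and the output. Let $\hat\chi(u)$ be the expected result, taking the result to be zero on inputs that are impossible under every prior.

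Fix $f\in\mathcal P$. For $n$ genuine draws, let
$$v(z)=\mu_f+q_f(x)\,\mathrm E_f[\iota(t)\mid\text{the top pair is }z],$$
so that $\int v\,d\nu_n=U_f$. Let $\hat v(z)$ be the same expression for the simulated profile. The simulated type is at most $x$, so $\hat v=v=\mu_f$ when $x\le K$. By (5) and Claim 1, in all cases
$$\hat v\ge0,\qquad \hat v\ge v-\delta\big(\mu_f+(x-K)^+\big).$$
Combining this with (1), (3) and (6),
$$W_f(\hat\chi)\ge\int\hat v\,d\nu_{n-1}\ge\frac{n-1}n\Big(U_f-\delta\mu_f-\delta\,\mathrm E_f(M(t)-K)^+\Big).$$

It remains to remove the two error terms. The zero test earns $\mu_f$. The cut-off test $\chi_K$ earns at least $(M(t)-K)^+$ at every profile: it earns $M(t)-K\ge0$ if $M(t_{-i})\ge K$, and $t_i\ge(M(t)-K)^+$ otherwise. Mix $\hat\chi$ and these two tests in the proportions $1:\delta:\delta$. The resulting test earns at least
$$\frac{n-1}{n(1+2\delta)}\,U_f\ge\frac{n-1}{n+3+6\ln k}\,W_f(\mathcal M).\qquad■$$

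The logarithm in this prior-by-prior guarantee is necessary.

**PROPOSITION 3** *Let $k$ be sufficiently large and $n\ge2+k\ln(2k)$. There are $k+1$ priors and a dominant-strategy mechanism $\mathcal M$, with positive payoff under each prior, such that every $n$-agent test $\chi$ satisfies*
$$W_f(\mathcal M)>\Big(1+\frac{\ln k}{500n}\Big)W_f(\chi)$$
*for at least one of the priors.*

*Proof* Let $K=1$. There is a high type of value $n/(n-2)$. There are also $k+1$ low types of value $0$, namely $k$ coupons and a blank. We separate their values at the end. Define $\theta$ by $k(1-\theta)^{n-2}=1/2$. Then
$$\theta\le\frac{\ln(2k)}{n-2}\le\frac\theta{1-\theta},\qquad k\theta\le1.$$
Under the prior $g$, a type is high with probability $3/n$. Given that it is low, it is each coupon with probability $\theta$, and blank otherwise. Under $f_j$, for $j=1,\dots,k$, a type is high with probability $1/n$. Its low types are drawn as under $g$, conditioned on not being coupon $j$.

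For $u\in T^{n-1}$, let $J$ count its high types, $R$ the coupons missing from it, and $C$ the coupons that appear exactly once. We may assume that tests vanish where $J=0$, since this cannot lower any payoff. Then (3) reads
$$(n-2)W_{f_j}(\chi)=1+\mathrm E_{f_j}\chi,\qquad (n-2)W_g(\chi)=3-\mathrm E_g\chi.$$
With $\beta=\frac{n-1}{(n-3)(1-\theta)}$ and $\lambda=\beta^{n-3}/(9k)$, we have
$$\frac1k\sum_j\pi_{f_j}(u)=\lambda\,R\,(3\beta)^{2-J}\,\pi_g(u).$$
As $k\to\infty$, $\lambda\to2e^2/9$ uniformly in $n$, so we may assume $\lambda\ge1$. Consider
$$Z(\chi)=(n-2)\Big(\frac1k\sum_jW_{f_j}(\chi)+\lambda W_g(\chi)\Big)=1+3\lambda+\lambda\,\mathrm E_g\big[\chi\,(R(3\beta)^{2-J}-1)\big].$$
Among tests it is maximized by $\chi^*=\mathbf 1\{J\ge1,\ R(3\beta)^{2-J}\ge1\}$, and $Z(\chi^*)\le2+3\lambda\le5\lambda$.

Let $r=\lfloor\frac14\ln k\rfloor$, let $\mathcal E=\{J=1,\ R=0,\ C>r\}$, and put $\psi=\chi^*-\frac rn\mathbf 1_{\mathcal E}$. The mechanism $\mathcal M$ sets $s_i=(1-\psi(t_{-i}))/n$. It gives the remaining probability $\frac1n\sum_i\psi(t_{-i})$ to a highest bidder with inspection.

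This remaining probability is non-negative. Indeed, if some $t_{-i}$ lies in $\mathcal E$, then $t$ has one or two high types, no missing coupon, and at least $r$ coupons that appear once. Deleting any of the latter gives $\psi=1$, so $\sum_i\psi(t_{-i})\ge r-n\cdot\frac rn=0$. Thus $\mathcal M$ is a dominant-strategy mechanism. Its payoffs are given by (3) with $\psi$ in place of $\chi$, they are positive, and
$$Z(\psi)=Z(\chi^*)+\lambda\,\frac rn\,\mathrm P_g(\mathcal E).$$

We have $\mathrm P_g(J=1)\to3e^{-3}$. Conditionally on $J=1$, the union bound gives $\mathrm P(R>0)\le1/2$. Under the same conditioning,
$$\mathrm EC=\frac{(n-2)\theta}{2(1-\theta)}\ge\tfrac12\ln(2k),\qquad \mathrm E[C(C-1)]\le\frac{(\mathrm EC)^2}{(1-\theta)^2},$$
where the second bound uses $1-2\theta\le(1-\theta)^2$. Chebyshev's inequality gives $\mathrm P(C\le r)\to0$. For large $k$ we therefore have $\mathrm P_g(\mathcal E)\ge1/20$, and
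$$Z(\psi)\ge\Big(1+\frac r{100n}\Big)Z(\chi^*)>\Big(1+\frac{\ln k}{500n}\Big)\max_\chi Z(\chi).$$
This proves the assertion. The inequality is strict, and dominant-strategy constraints involve neither values nor priors. It therefore survives a small perturbation that makes the values distinct and gives the priors full support. ■

## 4. Optimal mechanism without a prior

We now let $T=[0,\infty)$ and give the principal no distributional information. By Section 2.1, each prior has an optimal cut-off mechanism. Following [10], we compare her payoff at each profile with the best of these mechanisms in hindsight:
$$B(t)=\max_{\tau\ge0}\,w_{\chi_\tau}(t).$$
Let $\bar t$ be the average type. The cut-off $\tau$ earns $\bar t$, $M(t)-K+K/n$ or $M(t)-K$, according as none, one or several types reach it. Hence
$$B(t)\le\bar B(t):=\max\{\bar t,\ M(t)-K+K/n\}, \tag{7}$$
with equality when the highest type is unique.

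Let $\phi=(1+\sqrt5)/2$, and define
$$\rho=\frac1{1+\frac12\phi^3e^{-\phi}},\qquad\varepsilon=1-\rho.$$
The numerical estimates below use $0.7042<\rho<0.7043$. We measure values in units of $K$, so that $K=1$. For $\kappa\ge0$, put
$$P_j(\kappa)=\varepsilon\sum_{r\ge0}\frac{j!\,\kappa^r}{(j+r)!},\qquad h(\kappa)=\min\{0.75,\ 0.52+0.06\kappa\},$$
$$c_0=0,\qquad c_1(\kappa)=\begin{cases}\rho-2\varepsilon+\varepsilon\kappa&\text{if }\kappa\le1,\\ \rho-\varepsilon/\kappa&\text{if }\kappa\ge1,\end{cases}\qquad c_j=\min\{P_j,h\}\quad(j\ge2).$$
All the $c_j$ take values in $[0,1]$.

**Algorithm 1** A prior-free test mechanism $\chi^\circ$

1. Draw the favoured agent $i$ uniformly. Let $u=t_{-i}$ and $y=M(u)$.
2. If $y<1$, give the good to $i$ without inspection and stop.
3. Mark each entry $u_l$ independently with probability $\min\{u_l,1\}$. Let $N$ be the number of marks, and let
$$\kappa(u)=y-1+\sum_l\big(y-\max\{u_l,1\}\big).$$
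4. With probability $c_N(\kappa(u))$, give the good to a highest bidder with inspection. Otherwise give it to $i$ without inspection.

The analysis rests on three properties of the probabilities $c_j$.

**PROPOSITION 4**

(a) *Each $c_j$ is non-decreasing and $\varepsilon$-Lipschitz.*

(b) *$c_2\le c_1+\varepsilon$, and $c_{j+1}\le c_j$ for $j\ge2$.*

(c) *For all $j\ge0$ and $\kappa\ge0$,*
$$(j+1)\big(c_j(\kappa)-\varepsilon\big)+\rho(\kappa-j)^+\le\kappa\,c_{j+1}(\kappa). \tag{8}$$

*Proof* The function $P_j$ is increasing and convex in $\kappa$, and non-increasing in $j$. Its series gives
$$(j+1)(P_j-\varepsilon)=\kappa P_{j+1},\qquad \kappa P_j'=(\kappa-j)P_j+j\varepsilon. \tag{9}$$
In particular $P_j'(j)=\varepsilon$ for $j\ge1$. The numbers $P_j(j)=\varepsilon\sum_r\prod_{i=1}^r\frac j{j+i}$ increase with $j$, and
$$P_2(2)=\varepsilon\,\frac{e^2-3}2>0.64,\qquad P_3(3)=\varepsilon\,\frac{2e^3-17}9>0.75.$$
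Since $\varepsilon-\rho/3>0.06$, convexity yields, for $\kappa\ge j\ge2$,
$$P_j(\kappa)-\frac{\rho(\kappa-j)}{j+1}\ge P_j(j)+0.06(\kappa-j)\ge h(\kappa). \tag{10}$$

(a) This is immediate for $j\le1$. For $j\ge2$, we have $0\le P_j'\le\varepsilon$ on $[0,j]$, and $c_j=h$ on $[j,\infty)$ by (10).

(b) The second inequality follows from $P_{j+1}\le P_j$. For $\kappa\le1$, we have $c_2\le\varepsilon+\varepsilon\kappa$ by (a), while $c_1\ge\varepsilon\kappa$. For $\kappa\ge1$, we have $c_1+\varepsilon=1-\varepsilon/\kappa$. This exceeds $0.7$ on $[1,2]$ and $0.85$ on $[2,\infty)$, so it exceeds $h$.

(c) *Case $j=0$.* There is equality in (8) for $\kappa\ge1$. For $\kappa\le1$ the slack is $\varepsilon(1-\kappa)^2$.

*Case $j=1$.* For $\kappa\le1$, the left-hand side is $2\rho-6\varepsilon+2\varepsilon\kappa\le\varepsilon\kappa\le\kappa c_2$, because $2\rho\le5\varepsilon$.

For $\kappa\ge1$ it equals $(\kappa+1)(\rho-2\varepsilon/\kappa)$. This is at most $\kappa P_2=2\varepsilon(e^\kappa-1-\kappa)/\kappa$ exactly when
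$$\tfrac12\kappa(\kappa+1)e^{-\kappa}\le\varepsilon/\rho.$$
The function on the left peaks at $\kappa=\phi$, where equality holds by the definition of $\rho$.

For the comparison with $\kappa h$, divide by $\kappa$ and note that
$$\rho+\frac{\rho-2\varepsilon}\kappa-\frac{2\varepsilon}{\kappa^2}\le0.705+\frac{0.113}\kappa-\frac{0.59}{\kappa^2}.$$
The last expression is at most $0.705+0.113^2/2.36<0.75$. It is also at most $0.52+0.06\kappa$, since for $\kappa\ge1$
$$0.06\kappa^3-0.185\kappa^2-0.113\kappa+0.59=(\kappa-2.4)^2(0.06\kappa+0.103)+0.0358\kappa-0.00328>0.$$

*Case $j\ge2$.* The left-hand side of (8) is at most $(j+1)(P_j-\varepsilon)=\kappa P_{j+1}$. For $\kappa\le j$ this follows from $c_j\le P_j$, and for $\kappa\ge j$ from (10). It remains to bound it by $\kappa h$.

If $\kappa\le j$, then (9) gives
$$(j+1-\kappa)c_j\le(j+1)P_j-\kappa P_{j+1}=(j+1)\varepsilon,$$
so $(j+1)(c_j-\varepsilon)\le\kappa c_j\le\kappa h$.

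If $\kappa\ge j$, the left-hand side equals $\rho(\kappa+1)-(j+1)(1-h)$. It therefore suffices to show
$$\kappa(\rho-h)\le3(1-h)-\rho.$$
When $h\ge\rho$, this holds because $3(1-h)\ge0.75>\rho$. When $h<\rho$, we have $h=0.52+0.06\kappa$, and
$$\kappa(\rho-h)\le\frac{(\rho-0.52)^2}{0.24}<0.15<3-4\rho<3(1-h)-\rho.\qquad■$$

**THEOREM 3** *For every $n\ge2$, Algorithm 1 is a dominant-strategy mechanism with $w(t)\ge\rho B(t)$ for all $t\in[0,\infty)^n$. If $\rho'>\rho$, then for all large $n$ no dominant-strategy mechanism satisfies $w\ge\rho'B$ on $[0,\infty)^n$.*

*Proof* We prove $w\ge\rho\bar B$ by rounding the profile and applying Proposition 4. We then prove the upper bound.

Let $x=M(t)$. If $x<1$, the mechanism earns $\bar t\ge x/n\ge x-1+1/n$, so $w=\bar B$. Suppose $x\ge1$ and write $t=(x,u)$. By (2) and (7), $n(w-\rho\bar B)$ equals
$$\Delta(u)=\varepsilon\Big(x+\sum_lu_l\Big)-\chi^\circ(u)+\sum_l(x-1-u_l)\,\chi^\circ(x,u_{-l})-\rho\Big(\sum_l(x-1-u_l)\Big)^+.$$

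*Rounding.* Obtain $\tilde u$ by replacing each $u_l\in(0,1)$, independently, by $1$ with probability $u_l$ and by $0$ otherwise. If a vector has an entry at least $1$, rounding preserves the expected value of $\chi^\circ$. If it has none, $\chi^\circ$ is zero before rounding. Thus $\chi^\circ(u)\le\mathrm E\chi^\circ(\tilde u)$.

The first term of $\Delta$ keeps its expectation. So does the third, since $\tilde u_l$ is independent of $\tilde u_{-l}$. The last term is concave in $u$. Hence $\Delta(u)\ge\mathrm E\Delta(\tilde u)$, and we may assume that every $u_l$ lies in $\{0\}\cup[1,x]$.

*Rounded profiles.* Let $j$ be the number of non-zero entries of $u$. For these entries put $b_l=x-u_l$, and let $b$ be their sum. Define
$$\kappa=\sum_l\big(x-\max\{u_l,1\}\big)=(n-1-j)(x-1)+b.$$
Then $\sum_l(x-1-u_l)=\kappa-j$. Below, $c_j$ and $c_{j+1}$ are evaluated at $\kappa$ unless stated otherwise. We group the first three terms of $\Delta$ by agent.

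- If $u_l=0$, then $\chi^\circ(x,u_{-l})=c_{j+1}$. These agents contribute $(\kappa-b)c_{j+1}$ in total.
- If $u_l\ge1$, then $\chi^\circ(x,u_{-l})=c_j(\kappa+u_l-1)$. By Proposition 4(a), this lies between $c_j$ and $c_j+\varepsilon(u_l-1)$. The agent contributes
$$\varepsilon u_l+(b_l-1)\chi^\circ(x,u_{-l})\ge b_lc_j-(c_j-\varepsilon).$$
- The top agent contributes $\varepsilon x-\chi^\circ(u)$. If $j\ge1$, let $y=M(u)$. Then $\kappa(u)\le\kappa+y-1$, so $\chi^\circ(u)\le c_j+\varepsilon(y-1)$. His contribution is at least $\varepsilon(x-y)-(c_j-\varepsilon)$. If $j=0$, the same bound holds with $y=x$.

Adding up,
$$\Delta(u)\ge\Big[\kappa c_{j+1}-(j+1)(c_j-\varepsilon)-\rho(\kappa-j)^+\Big]+\Big[b(c_j-c_{j+1})+\varepsilon(x-y)\Big].$$
The first bracket is non-negative by (8). The second is zero for $j=0$. It is non-negative for $j\ge1$ by Proposition 4(b), since $x-y=b$ when $j=1$. This proves the guarantee.

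*Upper bound.* As in [9], we use a prior under which screening gains almost nothing. Let $n\ge3$, $p=\phi/(n-1)$ and $x=1/(1-p)$, so that $px=x-1$. Under $f$, a type is $0$ with probability $1-p$. Otherwise it is uniform on $L$ distinct points of $[x,x+1/L]$.

Then $x-1\le\mu_f\le px+1/L$, and $q_f\le1/L$ on the support. By Proposition 1, every dominant-strategy mechanism has $W_f\le px+2/L$.

Let $N$ be the number of non-zero types. The probability that two of them coincide tends to zero as $L\to\infty$. If they are distinct and $N\ge1$, equality in (7) gives
$$nB(t)\ge\max\{Nx,\ nx-(n-1)\}=x\max\{N,\ 1+\phi\}.$$
If $w\ge\rho'B$ everywhere, taking expectations and letting $L\to\infty$ yields
$$\rho'\le\frac{np}{np+\phi\,\mathrm P(N=1)+(\phi-1)\,\mathrm P(N=2)}.$$
As $n\to\infty$, $N$ converges in law to a Poisson variable with mean $\phi$. The right-hand side tends to $1/\big(1+\frac12\phi(\phi+1)e^{-\phi}\big)=\rho$. ■

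Take expectations in Theorem 3 under any finitely supported prior $f$. By Section 2.1, $W_f(\chi^\circ)$ is at least $\rho$ times the optimal payoff of a principal who knows $f$. In particular, for every $n$, every $K$ and every set $\mathcal P$ of priors on a finite type set,
$$\inf_{f\in\mathcal P}W_f(\chi^\circ)\ge\rho\,V_n.$$
This is a constant ratio of the kind asked for in [2], and the mechanism does not need to know $\mathcal P$.

## 5. Concluding remarks

For symmetric agents, the favoured-agent form survives arbitrary ambiguity once its cut-off is replaced by a test. All the additional freedom of Bayesian mechanisms is worth no more than one extra agent. With $k$ priors it is also worth no more than a fraction $(4+6\ln k)/n$ of the payoff. Without a prior, a test mechanism attains the best uniform guarantee against the hindsight benchmark.

Three limitations remain. We bound $V_n$ from both sides but do not give it in closed form. The constant $\rho$ is optimal for the benchmark $B$, and we do not claim that it is optimal for $V_n$. Finally, our mechanisms stay truthful for ambiguity averse agents, but we compare them with mechanisms that are incentive compatible under every prior. How much a principal could gain by exploiting the agents' own ambiguity aversion is left open.
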